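# Structure of optimal domains in planar shape optimizations with a bounded number of holes

Claude

*Autonomous unpublished manuscript*

This paper deals with the minimization of $\int_\Omega g(x,u)\,dx$, where $u$ solves the Dirichlet problem for $-\Delta u=f$ in $\Omega$. The domain ranges over the open subsets of a smooth, bounded, simply connected plane region $D$ whose complements have at most $N$ components. We assume that the data are smooth and that $f>0$, $g(x,0)=0$ and $g_u(x,0)<0$ on $\overline D$; this includes least-squares tracking of a positive target. Neither area nor length is constrained or penalized. We prove that, apart from isolated points, every optimal domain is $D$ cut along finitely many smooth arcs of finite length. The arcs end freely, meet in threes at $120^\circ$, or meet $\partial D$ at a right angle.

## 1. Introduction

Our aim is to find out what an optimal domain looks like when only its topology is restricted. Fujii (1994) studied first- and second-order optimality conditions for functionals $\int_\Omega g(x,u)\,dx$ of the solution of a planar Dirichlet problem; see Dambrine, Lamboley (2019) for the later theory. His conditions presuppose a boundary of class $C^6$, and he singled out the existence of an optimal domain as an unsolved problem. Existence can be obtained from a uniform cone condition, Chenais (1975), or from monotonicity of the functional, Buttazzo, Dal Maso (1993). In general it fails, Buttazzo, Dal Maso (1991). Šverák (1993) discovered that, in the plane, a bound on the number of holes restores it. His optimal domains, however, are merely open sets. Their complements might have positive area or infinitely many branches, so that no boundary condition for optimality can even be written down.

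The closest regularity theorems rest on a geometric term in the functional. Buttazzo, Maiale, Mazzoleni, Tortone, Velichkov (2022) treated affine integrands with a positive price for area and no topological constraint. Chambolle, Lamboley, Lemenant, Stepanov (2017) minimized compliance plus length among connected sets, and obtained finite networks with angles of $120^\circ$. As far as we know, no regularity theorem was available for Šverák's problem without such a term.

In this paper we determine the structure of its solutions, for smooth data and a smooth simply connected container, under the sign conditions (3) below. The complement of every locally optimal domain is a finite network of smooth arcs, with triple junctions of $120^\circ$ and orthogonal ends on the container (Theorem 6.1). Thus the picture known from length minimization appears although length costs nothing. No monotonicity or convexity of $g$ is assumed, and the adjoint variable may change sign. Under the same conditions, the existence problem has a solution with piecewise smooth boundary, and no domain with smooth boundary, except possibly the container, is optimal.

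Several tools are borrowed. The quadratic differential of Section 2 goes back to Schiffer (1938) and Garabedian, Schiffer (1953). Comparison with $|x-x_1|^2$ is a device of the obstacle problem, Caffarelli (1998). We also use the computations behind the monotonicity formulas of Alt, Caffarelli, Friedman (1984), Conti, Terracini, Verzini (2003) and Weiss (1999). Section 5 is guided by the instability of crosses found by Monneau, Weiss (2007), and by their logarithmic growth, Andersson, Shahgholian, Weiss (2010).

In the next section we formulate the problem and derive necessary conditions which need no smoothness of the domain. Section 3 treats the points where the quadratic differential does not vanish. In Section 4 we show that there are only finitely many tips, and in Section 5 we treat the remaining points. Section 6 contains the main theorem and two examples.

## 2. Necessary conditions without smoothness of the domain

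Let $D\subset\mathbf R^2$ be a bounded simply connected domain with $C^\infty$ boundary, and let $N\ge1$. Let $\mathcal O_N$ be the class of open sets $\Omega\subset D$ such that $K=\overline D\setminus\Omega$ has at most $N$ components. For $\Omega\in\mathcal O_N$ consider

$$-\Delta u=f\quad(x\in\Omega),\qquad u\in H^1_0(\Omega),\tag{1}$$

$$J(\Omega)=\int_\Omega g(x,u(x))\,dx.\tag{2}$$

Functions of $H^1_0(\Omega)$ are extended by zero. Throughout, $f\in C^\infty(\overline D)$, $g\in C^\infty(\overline D\times\mathbf R)$, and

$$f(x)>0,\qquad g(x,0)=0,\qquad g_u(x,0)<0\qquad(x\in\overline D).\tag{3}$$

The functional $\int_D(u-u_d)^2dx$, with a smooth target $u_d>0$, has this form up to a constant. By the theorem of Šverák (1993), $J$ attains its minimum on $\mathcal O_N$.

DEFINITION 2.1 *A set $\Omega\in\mathcal O_N$ attains a local minimum if $J(\Omega')\ge J(\Omega)$ for all $\Omega'\in\mathcal O_N$ whose solutions $u'$ are sufficiently close to $u$ in $L^2(D)$.*

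From now on $\Omega$ attains a local minimum. Components of $K$ which are single points affect neither $u$ nor $J$, and we add them to $\Omega$. Then every circle of radius at most some $\rho_0>0$, centred on $K$, meets $K$. Positive constants $c,C$ may depend on $\Omega$. We write $d(x)=\operatorname{dist}(x,K)$.

Put $q=-g_u(x,u(x))$ in $\overline D$, and define the adjoint variable by

$$-\Delta p=q\quad(x\in\Omega),\qquad p\in H_0^1(\Omega).$$

The functions $u,p$ are continuous, $|p|\le Cu$, and $q\ge c$ near $K$. When a point of $K$ is studied, we take it as the origin of the complex variable $z=x_1+ix_2$. We write $B_r$ for discs about it, and put

$$q_0=q(0),\qquad M(r)=\sup_{B_r}u+r^2,\qquad m(r)=M(r)/r^2.$$

We recall some standard estimates. If $v\in H_0^1(\Omega)$, $|\Delta v|\le L$ in $\Omega\cap B_{2r}$, and $r$ is small, then

$$r^{1/2}[v]_{C^{1/2}(B_r)}+\|\nabla v\|_{L^2(B_r)}\le C\Big(\sup_{B_{2r}}|v|+Lr^2\Big),\qquad \sup_{B_r}|v|\le\frac C{r^2}\int_{B_{2r}}|v|+CLr^2.\tag{4}$$

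These follow from Beurling's projection theorem, Garnett, Marshall (2005), from Caccioppoli's inequality, and from $\Delta|v|\ge-L$. In particular $M(\rho)\le C(\rho/r)^{1/2}M(r)$ for $\rho\le r$.

By (4), bounded rescalings of $u$ or $p$ with bounded right-hand sides have locally uniformly convergent subsequences. They also converge strongly in $H^1_{\rm loc}$. Indeed, the identity $\int\chi|\nabla v|^2=-\int v\nabla v\cdot\nabla\chi-\int_{\{v\ne0\}}\chi v\Delta v$ holds both for them and for their limit.

If $v\ge0$ vanishes somewhere on $\partial B_\rho$ and is positive on a set of angular measure $\theta$, Wirtinger's inequality gives

$$\Big|\int_{\partial B_\rho}v\,v_\rho\Big|\le\frac{\rho\theta}{2\pi}\int_{\partial B_\rho}|\nabla v|^2.\tag{5}$$

With $\partial=\partial/\partial z$, let us introduce

$$\Phi=4\,\partial u\,\partial p,\qquad S=g(x,u)-fp.$$

Thus $|\Phi|=|\nabla u||\nabla p|$, and $\Phi=0$ a.e. on $K$. We have

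$$\Delta(up)=2\nabla u\cdot\nabla p-fp-qu\ \text{ in }D,\qquad \Delta(u^2+p^2)\ge4|\Phi|-Cu\ \text{ in }\Omega.\tag{6}$$

To study a point of $\partial D$, we map $D$ conformally onto a smooth domain which, near that point, is the upper half-plane. This multiplies $f$ and $g$ by a smooth positive factor and preserves the problem. We then extend $u,p,f,g$ evenly across the real axis. Formulas (4) and (6) persist, and $\Phi(\bar z)=\overline{\Phi(z)}$.

Let $V$ be a smooth complex vector field, supported in $D$, or supported near such a flat piece of $\partial D$ and tangent to it. Put $T_\epsilon=I+\epsilon V$ and

$$j_\epsilon=\det DT_\epsilon,\quad A_\epsilon=j_\epsilon(DT_\epsilon)^{-1}(DT_\epsilon)^{-T},\quad f_\epsilon=j_\epsilon f\circ T_\epsilon,\quad g_\epsilon(x,v)=j_\epsilon g(T_\epsilon x,v).$$

Dots denote derivatives at $\epsilon=0$. The solution on $T_\epsilon\Omega\in\mathcal O_N$, pulled back to $\Omega$, is smooth in $\epsilon$ and uniformly bounded. Its derivative $\dot u\in H^1_0(\Omega)$ satisfies

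$$\int\nabla\dot u\cdot\nabla\psi=\int\big(\dot f\psi-\dot A\nabla u\cdot\nabla\psi\big)\qquad(\psi\in H_0^1(\Omega)).\tag{7}$$

Add to $J$ the pulled-back equation tested with $p$, and differentiate. The first two derivatives of $J(T_\epsilon\Omega)$ are

$$\delta^{(1)}J=\int\big(\dot g+\dot A\nabla u\cdot\nabla p-\dot fp\big),\tag{8}$$

$$\delta^{(2)}J=\int\big(\ddot g+\ddot A\nabla u\cdot\nabla p-\ddot fp\big)+2\int\big(\dot g_u\dot u+\dot A\nabla p\cdot\nabla\dot u\big)+\int g_{uu}\dot u^2.\tag{9}$$

In complex notation, $|\dot A|\le C|\bar\partial V|$, $\ddot j=2(|\partial V|^2-|\bar\partial V|^2)$, and

$$\dot A\nabla u\cdot\nabla p=-2\operatorname{Re}(\Phi\,\bar\partial V),\qquad \ddot A\nabla u\cdot\nabla p=4|\bar\partial V|^2\nabla u\cdot\nabla p+4\operatorname{Re}(\Phi\,\partial V\,\bar\partial V).\tag{10}$$

THEOREM 2.1 (Necessary conditions)

(a) *We have $\delta^{(1)}J=0$ and $\delta^{(2)}J\ge0$. Also, across flat pieces of $\partial D$ as well as in $D$,*

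$$\bar\partial\Phi=\partial S+R,\qquad |R|\le Cu.\tag{11}$$

*In particular, $\Phi\in C^{1/2}(\overline D)$.*

(b) *For every nonnegative harmonic function $\varphi$ in $\Omega$, $\int_\Omega q\varphi\in[0,\infty]$. The distribution $\nu=\Delta p+q$ in $D$ is a nonnegative measure carried by $K$.*

(c) *At every point of $K$, and for small $r$, $M(r)\le Cr^{-2}\int_{B_{2r}}u$.*

PROOF. (a) The first assertion is clear. By (8) and (10),

$$\operatorname{Re}\int(S\,\partial V-\Phi\,\bar\partial V-RV)=0,\qquad R=p\,\partial f-(\partial_zg)(x,u),$$

where $\partial_z$ acts on the first argument of $g$. This is (11). Across the axis, use the field $V(z)+\overline{V(\bar z)}$, which is tangent to it. By (4), $S\in C^{1/2}$, and the Schauder estimate for $\bar\partial$ applies.

(b) Let $\Omega'=\{x\in\Omega:u>\epsilon\varphi\}$. As $u-\epsilon\varphi$ is superharmonic, every component of $\overline D\setminus\Omega'$ meets $K$. Hence $\Omega'\in\mathcal O_N$, and $u'=(u-\epsilon\varphi)^+$. The function $e=\min(u,\epsilon\varphi)$ tends to zero uniformly, and

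$$0\le J(\Omega')-J(\Omega)=\int(q+O(e))\,e.$$

If $\varphi$ is integrable, divide by $\epsilon$ and use dominated convergence. Otherwise $\int q\varphi=+\infty$.

Given $0\le\chi\in C_c^\infty(D)$, let $\varphi$ be harmonic in $\Omega$ with $\varphi-\chi\in H_0^1(\Omega)$. Then $\langle\nu,\chi\rangle=\int_Dq\varphi\ge0$.

(c) Put $\Omega''=\Omega\setminus\overline{B_r}$. The set $\Omega''\cup(D\cap B_r)$ belongs to $\mathcal O_N$, since $\partial B_r$ meets $K$. By (3), $J(D\cap B_r)\le-cr^4$. Let $\eta$ be a cut-off for $B_r$ in $B_{2r}$. Then

$$cr^4\le J(\Omega'')-J(\Omega)\le C\int f(u-u'')=C\|\nabla(u-u'')\|_2^2\le C\|\nabla(\eta u)\|_2^2\le C\int_{B_{2r}}(r^{-2}u^2+u).$$

By (4) this gives $\int_{B_{4r}}u\ge cr^4$, and (c) follows. ■

In what follows, sums over $\rho$ run over small dyadic radii. Let $\chi_\rho$ be a dyadic partition of unity, with $\chi_\rho$ supported in $\rho/8\le|z|\le\rho/2$. Let $\Phi_\rho$ be the Cauchy transform of $\partial(\chi_\rho S)+\chi_\rho R$. It is holomorphic in $B_{\rho/8}$, and $|\Phi_\rho|\le CM(\rho)$ by (4). Moreover, $\Phi-\sum\Phi_\rho$ is holomorphic near $0$. Subtracting from each term its Taylor polynomial of degree $n$, we obtain the following lemma.

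LEMMA 2.1 *Let $n\in\{0,1\}$ and $\sum M(\rho)\rho^{-n}<\infty$. There is a polynomial $\Pi_n(z)$ of degree at most $n$ such that*

$$\sup_{B_r}|\Phi-\Pi_n|\le C\sum_\rho M(\rho)\min\{(r/\rho)^n,(r/\rho)^{n+1}\}.$$

The last term of (9) is not local. The next lemma will control it.

LEMMA 2.2 *Let $r$ be small, and let $v\in H_0^1(\Omega)$ be harmonic in $\Omega\setminus\overline{B_r}$. Put*

$$E_\pm(\rho)=\int_{|z|>\rho}|\nabla v^\pm|^2,\qquad N_\pm=\max_{r\le\rho\le\rho_0}\rho^2E_\pm(\rho).$$

*Then $\|v\|_2^2\le Cr\|\nabla v\|_2^2$. If $N_+=N_-$, then $\|v\|_2^2\le Cr^{5/3}|\log r|\,\|\nabla v\|_2^2$.*

PROOF. Let $\|\nabla v\|_2=1$. Integration by parts and (5) give $-\rho E_\pm'\ge(2\pi/\theta_\pm)E_\pm$ on $(r,\rho_0)$, where $\theta_++\theta_-\le2\pi$. Therefore $\rho E_\pm$ and $\rho^4E_+E_-$ are nonincreasing. Poincaré's inequality, on circles inside $B_{\rho_0}$ and on rays outside, gives

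$$\|v\|_2^2\le Cr^2+C\sum_{\rho\ge r}\rho^2\big(E_+(\rho)+E_-(\rho)\big).$$

The first assertion follows. Suppose that $N_+=N_-$, and that the maxima are attained at $\rho_+\le\rho_-$, say. Then $N_+\le\rho_+r$ and

$$N_+^2\le\rho_+^3\rho_-E_+(\rho_+)E_-(\rho_+)\le\rho_0r^4/\rho_+.$$

Hence $N_+^3\le\rho_0r^5$, which gives the second assertion. ■

## 3. Points at which $\Phi$ does not vanish

Let $G$ be a component of $\Omega$. It is finitely connected, and no component of its complement is a point. By Koebe's theorem, $G=F(\Sigma)$, where $F$ is conformal and $\Sigma$ is bounded by finitely many disjoint circles. We call the points of $\partial\Sigma$ prime ends.

By a Möbius map we may bring a given prime end to $0$, with $\Sigma$ contained in the half-plane $\{\zeta=\xi+i\tau:\tau>0\}$. We may also assume that the half-disc $B_1^+$ lies in $\Sigma$, and that $q\circ F\ge c$ there. Koebe's distortion theorem gives

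$$c\,d(F)\le\tau|F'|\le C\,d(F),\qquad|F'|\ge c\tau\qquad(\zeta\in B^+_{1/2}).\tag{12}$$

Put $U=u\circ F$ and $P=p\circ F$. Green's formula gives

$$P(\zeta)=P_0(\zeta)+\frac1{2\pi}\int_{B_1^+}\log\left|\frac{\zeta-\overline{\zeta'}}{\zeta-\zeta'}\right|\,q(F)\,|F'(\zeta')|^2\,dA(\zeta'),$$

where $P_0$ is harmonic in $B_1$ and odd in $\tau$. A similar formula holds for $U$. Hence, near $0$,

$$U\ge c\tau,\qquad P\ge cU-C\tau.\tag{13}$$

Define the normal derivative of $P$ by

$$\beta(\xi)=\partial_\tau P_0(\xi)+\frac1\pi\int_{B_1^+}\frac{\operatorname{Im}\zeta'}{|\zeta'-\xi|^2}\,q(F)|F'|^2\,dA.$$

This equals $\int_Gq\varphi$, where $\varphi\circ F$ is the Poisson kernel of $\Sigma$ at $\xi$. So $\beta\in[0,\infty]$ by Theorem 2.1(b).

By Fatou's lemma, $\beta$ is lower semicontinuous and $\liminf_{\zeta\to\xi}P/\tau\ge\beta(\xi)$. In view of (13),

$$P\ge cU\ \text{ near every prime end at which }\beta>0.\tag{14}$$

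If $\beta(0)<\infty$, then, as $\zeta\to0$ nontangentially,

$$|F'|^2=o(1/\tau),\qquad P/\tau\to\beta(0),\qquad U/\tau\to\alpha\in(0,\infty).\tag{15}$$

The first relation is the mean value inequality for $|F'|^2$. It shows that the disc $|\zeta'-\zeta|<\tau/2$ contributes $o(\tau)$ to Green's formula. Outside this disc, dominated convergence applies.

PROPOSITION 3.1 *Let $0\in K$ and $\Phi(0)\ne0$. If $0\in\partial D$, then $K$ coincides with $\partial D$ near $0$. If $0\in D$, then near $0$ the set $K$ is a $C^1$ arc which either passes through $0$ or ends there. In the latter case we call $0$ a tip; it is the image of a prime end at which $\beta=0$. Away from tips the arcs are $C^\infty$, and on each side of them*

$$\frac{\partial u}{\partial n}\frac{\partial p}{\partial n}=|\Phi|,\qquad\Phi\,dz^2<0\ \text{ along }K.\tag{16}$$

PROOF. By (6), the function $v=u+C(u^2+p^2)$ satisfies $\Delta v\ge1$ in $\Omega\cap B_r$, for a suitable $C$ and a small $r$. Let $x_1\in G\cap B_{r/2}$. The maximum principle for $v-|x-x_1|^2/4$ shows that $G$ meets the compact set $\{v\ge r^2/16\}$. So only finitely many components $G$ meet $B_{r/2}$.

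Let $\mathcal G$ be a Green function of $G$. Choose $L$ so that $L\mathcal G\ge v$ on the part of that compact set in $G$. The minimum principle for $L\mathcal G-v+|x-x_1|^2/4$ gives $u(x_1)\le L\mathcal G(x_1)$. Near $0$, the interior gradient estimate and Harnack's inequality now give

$$c\le|\nabla u|+|\nabla p|\le C(\mathcal G/d+d).$$

Thus $d\le C\mathcal G$. By (12), $|F'|\le C$ wherever $F$ takes its values in a small disc about $0$. Consequently, if $F(\zeta_k)\to0$ and $\zeta_k$ tends to a prime end, then $F$ is Lipschitz continuous near this prime end.

Take the prime end to be $\zeta=0$, and reflect $U$ and $P$ oddly. They belong to $W^{2,s}$ for all finite $s$. The function

$$\Psi=4\,\partial U\,\partial P=\Phi(F)F'^2$$

satisfies $|\bar\partial\Psi|\le C|F'|^2\le C|\Psi|$, and by reflection $|\bar\partial\Psi|\le C|\Psi|$ in a full disc. By the similarity principle, Vekua (1962), $\Psi=\zeta^k\Psi_0$, where $\Psi_0$ is Hölder continuous and $\Psi_0(0)\ne0$.

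On the axis $\Psi=-U_\tau\beta\le0$, so $k$ is even. By (12), $k\le2$. Hence $F'=\zeta^{k/2}F_0$, with $F_0$ Hölder continuous and $F_0(0)\ne0$. A small half-disc is therefore mapped onto a curvilinear sector of opening $\pi$ (if $k=0$) or $2\pi$ (if $k=2$).

These sectors are disjoint and cover $\Omega$ near $0$. Also $K$ is a null set near $0$, because $\Phi\neq0$. So the openings add up to $\pi$ if $0\in\partial D$, and to $2\pi$ if $0\in D$. In the first case there is one sector, bounded by $\partial D$.

In the second case there may be two sectors of opening $\pi$, whose boundaries must then coincide. Otherwise there is one sector of opening $2\pi$, and $\beta(0)=0$. Each nearby point of $K\setminus\{0\}$ then has two preimages, by the case just treated. As $|F|$ is strictly monotone on each half of the real axis near $0$, the two sides of the sector coincide.

Relations (16) follow from $\Psi=-U_\tau\beta$. Finally, suppose that an arc is $C^{l,\gamma}$, with $l\ge1$. Then $u$ and $p$ are $C^{l,\gamma}$ on each side. By (11), $\bar\partial\Phi$ is a function which is $C^{l-1,\gamma}$ on each side. Hence $\Phi$ is $C^{l,\gamma}$ on each side (Vekua, 1962, Theorem 1.32). By (16) the arc is $C^{l+1,\gamma}$. ■

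## 4. Zeros of the normal derivative of the adjoint variable

Consider a prime end $\zeta=0$ at which $\beta=0$. By (15), $F$ has a nontangential limit there. We take this limit as the origin of the $z$-plane, so that $|F(i\tau)|^2=o(\tau)$.

Extend $q$ to a $C^{1/2}$ function on the plane. Put $Y=F(B_\delta^+)\cup B_\delta$ and

$$w(z)=\frac{q_0}4|z|^2+\frac1{2\pi}\int_Y(q(y)-q_0)\operatorname{Re}\Big[\log\Big(1-\frac zy\Big)+\frac zy\Big]dA(y).$$

Then $\Delta w=q$ in $Y$. The region $|y|\le2|z|$ contributes $O(|z|^{5/2})$ to the integral, and the rest contributes $O(|z|^2\int_Y|y|^{-3/2})$. Since $|Y|\to0$ as $\delta\to0$, we can fix $\delta$ so that $c|z|^2\le w\le C|z|^2$ on $\overline D$.

Put $h=p+w$ and $H=h\circ F$. The function $H$ is bounded and harmonic in $B_\delta^+$. On the diameter it has the boundary values $W=w\circ F$, which are comparable with $|F|^2$. Thus $H$ is the Poisson integral of $W$ plus an odd harmonic function. Since $H(i\tau)=o(\tau)$, it follows that

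$$H(i\tau)=-\tau^3\kappa(\tau)+O(\tau^3),\qquad\kappa(\tau)=\frac1\pi\int_{-\delta}^\delta\frac{W(\xi)\,d\xi}{\xi^2(\xi^2+\tau^2)}.\tag{17}$$

LEMMA 4.1 *The function $W/\xi^4$ is integrable. There are real constants $c_3,c_4$ such that, near $0$,*

$$H=c_3\operatorname{Im}\zeta^3+\operatorname{Im}(\zeta^4\mathcal N)+O(|\zeta|^5),\qquad|F|^2\le C|\zeta|^4\operatorname{Im}\mathcal N,\tag{18}$$

*where*

$$\mathcal N(\zeta)=c_4+\frac1\pi\int_{-\delta}^\delta\frac{W(\xi)\,d\xi}{\xi^4(\xi-\zeta)}.$$

PROOF. Fix a direction $\phi\in(0,\pi)$. Suppose that $P\le-\lambda|\zeta|^3$, with $\lambda>0$, on the segment $I=\{se^{i\phi}:0<s\le t\}$. The set $\Omega\setminus F(I)$ belongs to $\mathcal O_N$. Let $u_t$ be its solution, and put $e=u-u_t$. By (15) and the maximum principle,

$$0\le e\circ F\le Ct^2\tau|\zeta+it|^{-2}.$$

In $\Omega$, $\mu_t=-\Delta e$ is a nonnegative measure on $F(I)$. Let $v\le\tau$ be the positive harmonic function, asymptotic to $\tau$, which vanishes on the boundary of the half-plane slit along $I$. The minimum principle gives $u_t\circ F\ge cv$ near $0$. By scaling, $\mu_t$ gives mass at least $ct$ to the outer half of the slit.

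Hence $\int qe=\int p\,d\mu_t\le-c\lambda t^4$. Local minimality gives $0\le\int qe+C\int e^2$, and so

$$\lambda\le C+C\int_{B^+_{\delta/4}}\frac{\tau^2|F'|^2}{|\zeta+it|^4}\,dA.\tag{19}$$

The bounded subharmonic function $|F|^2|\zeta+it|^{-4}$ is majorized in $B^+_{\delta/2}$ by the Poisson integral of its boundary values plus $C\tau$. So its integral over each horizontal segment is at most $C(\kappa(t)+1)$. Apply Cauchy's estimate to the part $\tau<\epsilon$ of the integral in (19). We obtain

$$\lambda\le C\epsilon\,\kappa(t)+C_\epsilon\qquad\text{for every }\epsilon>0.$$

Since $P\le H$ and $\kappa$ is decreasing, (17) allows the choice $\phi=\pi/2$ and $\lambda=\kappa(t)-C$, whenever this number is positive. Therefore $\kappa$ is bounded, and $W/\xi^4$ is integrable. Letting $t\to0$ in the majorization gives the inequality in (18).

Expansion of the Poisson kernel gives the equality in (18), with possible additional terms $c_1\tau+c_2\operatorname{Im}\zeta^2$. Here $c_1=0$, because $H(i\tau)=o(\tau)$. Note that $\mathcal N=o(1/|\zeta|)$ nontangentially. If $c_2\ne0$, we could take $\phi=\pi/4$ or $3\pi/4$ and $\lambda=c/t$, contrary to the boundedness of $\lambda$. ■

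By (18), $|F(i\tau)|^2=o(\tau^3)$, whereas $u(F(i\tau))\ge c\tau$. Consequently

$$M(r)/r^{2/3}\to\infty\qquad(r\to0).\tag{20}$$

Since $u\le C\operatorname{dist}(x,\partial D)$, the origin lies in $D$. The next lemma is the main step of the paper.

LEMMA 4.2 *We have $c_3>0$.*

PROOF. Suppose that $c_3\le0$.

*Step 1: $h$ has four phases.* On the rays $\arg\zeta=\pi/4,\ \pi/2,\ 3\pi/4$, the number $\zeta^4$ is real. There $\operatorname{Im}\mathcal N\ge c$, by (12) and (18). Let $\gamma_1,\gamma_2,\gamma_3$ be the images of these rays, stopped when they first leave a small disc $B_{\rho_1}$. By (18) and the choice of $w$,

$$h\le-c|z|^2\ \text{ on }\gamma_1\cup\gamma_3,\qquad h\ge c|z|^2\ \text{ on }\gamma_2\cup K.$$

Moreover, $\Delta h=\nu\ge0$ in $B_{\rho_1}$.

Let $\mathcal S$ be the image of a small circular sector $\pi/4<\arg\zeta<3\pi/4$. We take $\rho_1$ so small that $\overline{B_{\rho_1}}$ misses the image of its circular side.

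The curves $\gamma_1$ and $\gamma_3$ lie in different components of $\{h<0\}\cap B_{\rho_1}$. Otherwise there would be a Jordan curve in $B_{\rho_1}$ on which $h\le0$, and which coincides with $\partial\mathcal S$ near $0$. Then $h\le0$ inside it. But near $0$ one side of this curve contains points of $\gamma_2$, and the other contains points of $K$.

So we can split $h^-=h_1+h_3$ by components, with $h_i>0$ on $\gamma_i\setminus\{0\}$. Put $h_2=h^+1_{\mathcal S}$ and $h_4=h^+-h_2$. The four functions have disjoint positivity sets, and each has a maximum of at least $c\rho^2$ on $\partial B_\rho$. Therefore

$$E_i(\rho):=\int_{B_\rho}|\nabla h_i|^2\ge c\rho^4.$$

Only $h_4$ is positive on $K$. Integration by parts and (5) give

$$E_i+\int_{B_\rho}h_i\,d\nu\le\frac{\rho\theta_i}{2\pi}E_i',\qquad\sum_i\theta_i\le2\pi.$$

Since $\sum2\pi/\theta_i\ge16$, we find

$$\rho\,\frac d{d\rho}\log\frac{E_1E_2E_3E_4}{\rho^{16}}\ge\frac1{E_4}\int_{B_\rho}h\,d\nu.$$

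The quotient under the logarithm is bounded below. It follows first that $E_i\le C\rho^4$, and then that $\int|z|^{-2}d\nu<\infty$. In particular $\nu(B_r)=o(r^2)$. Poincaré's inequality and (4) give $|p|\le C|z|^2$.

*Step 2: blow-up.* By (20) there are radii $r\to0$ with $M(4r)\le4M(r)$. Along a subsequence,

$$\frac{u(rz)}{M(r)}\to u_*\ \text{ in }B_3,\qquad\frac{p(rz)}{r^2}\to p_*\ \text{ locally in the plane},$$

uniformly and in $H^1$. By Step 1, $\Delta p_*=-q_0$ everywhere and $|p_*|\le C|z|^2$. So $p_*$ is a quadratic form.

The function $u_*\ge0$ is subharmonic, $u_*(0)=0$, and $\max_{\overline{B_1}}u_*=1$. Thus $\mu_*=\Delta u_*$ is a measure without atoms, which is not zero in $B_2$. It is carried by the limit $K_*$ of the sets $K/r$, on which $u_*=p_*=0$.

Let $V\in C_c^\infty(B_2)$. The function $p_*\circ T_\epsilon$ solves $-\operatorname{div}(A_\epsilon\nabla(p_*\circ T_\epsilon))=q_0j_\epsilon$. Put $\dot p=V\cdot\nabla p_*$ and $\ddot p=D^2p_*(V,V)$. Differentiation gives, for all $\psi\in H^1(B_3)$,

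$$\begin{aligned}&\int\big(\nabla\dot p+\dot A\nabla p_*\big)\cdot\nabla\psi=q_0\int\dot j\,\psi,\\ &\int\big(\nabla\ddot p+2\dot A\nabla\dot p+\ddot A\nabla p_*\big)\cdot\nabla\psi=q_0\int\ddot j\,\psi.\end{aligned}\tag{21}$$

Apply $\delta^{(1)}J=0$ to the field $rV(z/r)$, and divide by $r^2M(r)$. In the limit,

$$\int\dot A\nabla u_*\cdot\nabla p_*=q_0\int\dot j\,u_*.$$

By (21), $\int V\cdot\nabla p_*\,d\mu_*=0$ for every $V$. So $\nabla p_*$ vanishes at some point other than $0$. After a rotation, $p_*=-q_0x_2^2/2$, and $K_*$ lies on the real axis.

*Step 3: a negative second variation.* Choose a two-dimensional space of fields $V=(0,v)$, $v\in C_c^\infty(B_2)$, on which $\int v^2d\mu_*$ is positive definite. For the field $rV(z/r)$, the function $\dot u$ is harmonic in $\Omega\setminus\overline{B_{2r}}$. By (4) and (7), $\|\nabla\dot u\|_2\le C_VM(r)$.

Replacing $V$ by $-V$ interchanges the numbers $N_\pm$ of Lemma 2.2. So for each $r$ we can choose $V$, with $\int v^2d\mu_*=1$, such that $N_+=N_-$. Since $M(r)\le Cr^{1/2}$,

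$$\int\dot u^2\le CM(r)^2r^{5/3}|\log r|=o(r^2M(r)).$$

Along a subsequence these fields converge to a field $V$, and $\dot u(rz)/M(r)$ converges weakly in $H^1(B_3)$ to a function $\dot u_*$. By (7),

$$\int\nabla\dot u_*\cdot\nabla\psi=-\int\dot A\nabla u_*\cdot\nabla\psi$$

for test functions supported off the real axis. By density this also holds for $\psi=\dot p$, which vanishes on the axis. Now (9) and (21) give

$$\begin{aligned}\lim\frac{\delta^{(2)}J}{r^2M(r)}&=\int\big(\ddot A\nabla u_*\cdot\nabla p_*-q_0\ddot j\,u_*\big)+2\int\big(\dot A\nabla p_*\cdot\nabla\dot u_*-q_0\dot j\,\dot u_*\big)\\&=\int\big(\ddot A\nabla u_*\cdot\nabla p_*-q_0\ddot j\,u_*+2\dot A\nabla u_*\cdot\nabla\dot p\big)\\&=-\int\nabla\ddot p\cdot\nabla u_*=\int\ddot p\,d\mu_*=-q_0<0.\end{aligned}$$

This contradicts Theorem 2.1(a). ■

PROPOSITION 4.1 *There are only finitely many prime ends at which $\beta=0$. Their images form a finite set $X\subset D$, on which $\Phi\ne0$. Near every point of $K\setminus X$ we have $p\ge cu$.*

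PROOF. At a zero of $\beta$, put $P_t(\zeta)=t^{-3}P(t\zeta)$. We have $\int_{B_t^+}|\mathcal N|=o(t)$, so (18) shows that $P_t\to c_3\operatorname{Im}\zeta^3$ in $L^1(B_2^+)$. The convergence is also in $C^1$ on compact subsets of the half-plane, because $\Delta P_t\to0$ there uniformly.

The function $(c_3\operatorname{Im}\zeta^3-P_t)^+$ is subharmonic and vanishes on the axis. It is therefore $o(1)\tau$ in $B_1^+$. Since $c_3>0$, we obtain

$$P\ge c|\zeta|^2\tau\qquad(\tau\le|\xi|,\ \zeta\text{ near }0).\tag{22}$$

By (15) and (22), the zeros of $\beta$ are isolated. They also form a closed set. Only finitely many components of $\Omega$ meet the compact set on which $q\le\frac12\min_{\overline D}(-g_u(x,0))$. In the other components $p\ge cu$, so that $\beta>0$. This proves finiteness.

By (13), (14) and (22), $p\ge cu^3$ near $K$, except in the images of the cones $|\xi|<\tau$ at the zeros of $\beta$. In these cones $U$ is comparable with $\tau$, $|P|\le C\tau^3$, and $|\partial U\,\partial P|\ge c\tau^2$. Also $|P(i\tau)|\ge c\tau^3$, and the point $F(i\tau)$ lies within $Cd(F(\zeta))$ of $F(\zeta)$. With (12) we conclude that, near $K$,

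$$(up)^-\le Cd^2|\Phi|,\qquad u(x)^4\le C\sup_{|y-x|\le Cd(x)}|up|(y).\tag{23}$$

In a small disc $B_r$ about a point of $K\setminus X$ we thus have $p\ge0$. For $x_1\in\Omega\cap B_{r/2}$ and small $c$, the function $p-cu+q_0|x-x_1|^2/16$ is superharmonic in $\Omega\cap B_r$ and nonnegative on its boundary. Hence $p(x_1)\ge cu(x_1)$.

Finally, suppose that $0\in X$ and $\Phi(0)=0$. By (20) there are radii $r\to0$ at which $L=M(r)/r^{2/3}$ is the maximum of $M(\rho)/\rho^{2/3}$ over $[r,\rho_0]$, and $L\to\infty$. By (4), for all small $\rho$,

$$M(\rho)\le C\omega(\rho),\qquad\omega(\rho)=L(\rho^{2/3}+r^{1/6}\rho^{1/2}).$$

Lemma 2.1, with $n=0$, gives $|\Phi|\le C\omega(|z|)$. By (6), $|\Delta(up)|\le C\omega(|z|)$. The pointwise Schauder estimate gives

$$up=\Pi+O(|z|^2\omega(|z|)),$$

with a constant independent of $r$. Here $\Pi$ is a harmonic polynomial of degree at most two, and $\Pi(0)=0$. By (23), $(up)^-=o(|z|^2)$, so that $\Pi=0$. The second inequality in (23) now yields $L^4r^{8/3}\le CLr^{8/3}$. This contradicts $L\to\infty$. ■

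## 5. Points at which $\Phi$ vanishes

In this section $0\in K$ and $\Phi(0)=0$. By Proposition 4.1, there are no tips near $0$, and $cu\le p\le Cu$ there. We first dispose of cusps.

LEMMA 5.1 *Suppose that $|\Phi(z)|/|z|^2\to\infty$ as $z\to0$. Then no sector of $\Omega$ at $0$, bounded by two $C^1$ arcs of $K$, has opening zero.*

PROOF. Let such a sector be tangent to the $x_1$-axis. The barrier $C(x_1^2-2x_2^2)$ shows that $u\le C|z|^2$ in it. Let $y$ be a point of the sector. By (6), $\Delta(u^2+p^2)\ge L|y|^2$ in the part of the sector where $|z-y|<|y|/2$, and $L\to\infty$ as $y\to0$. Comparison with $L|y|^2|z-y|^2/4$ gives a point of that part at which $u^2\ge cL|y|^4$. This is a contradiction. ■

By (6), $\Delta(up)\le2|\Phi|$ near $0$. Hence the mean of $up$ over $B_r$ is at most $Cr^2\sup_{B_r}|\Phi|$. With (4), this gives

$$M(r/2)^2\le Cr^2\sup_{B_r}|\Phi|+Cr^4.\tag{24}$$

Start from $|\Phi|\le C|z|^{1/2}$, and use (24) and Lemma 2.1 in turn. We get $M\le Cr^{5/4}$, then $|\Phi|\le C|z|$, then $M\le Cr^{3/2}$, and finally

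$$\Phi=a_1z+O(|z|^{3/2}).\tag{25}$$

Suppose now that $a_1=0$. Two more rounds give $m(r)\le Cr^{-1/8}$. Define

$$a(r)=-\frac1{2\pi i}\oint_{|z|=r}\frac{\Phi}{z^3}\,dz,\qquad\overline m(r)=\sup_\rho m(\rho)\min\Big(\frac\rho r,\frac r\rho\Big)^{1/4}.$$

In the proof of Lemma 2.1, expand the terms with $\rho>r$ to second order. This gives

$$\sup_{B_r}|\Phi+a(r)z^2|\le Cr^2\,\overline m(r),\qquad|a(r/2)-a(r)|\le C\,\overline m(r).\tag{26}$$

Note that $\overline m(\rho)\le\overline m(r)\max(\rho/r,r/\rho)^{1/4}$. So (24) and (26) give

$$m(\rho)^2\le C|a(r)|+C\,\overline m(r)\max(\rho/r,r/\rho)^{1/4}.$$

Hence $\overline m^2\le C(|a|+\overline m)$. Using the second inequality in (26) once more, we conclude that

$$\overline m(r)\le C(1+|a(r)|^{1/2})\le C|\log r|.\tag{27}$$

PROPOSITION 5.1 *If $0\in D$, then near $0$ the set $K$ consists of three $C^1$ arcs which meet at $0$ at angles of $120^\circ$.*

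PROOF. *The case $a_1=0$ does not occur.* Suppose that $a_1=0$. Take $V=\eta(|z|)/z$, where $0\le\eta\le1$ and:

- $\eta=1$ for $e^{-T}\le|z|\le\rho_1$;
- $\eta=0$ for $|z|\le e^{-2T}$ and for $|z|\ge2\rho_1$;
- $|z\eta'|\le C/T$ for $|z|\le e^{-T}$.

Here $\rho_1$ is fixed and so small that $S\le-cu$ in $B_{2\rho_1}$. By (4),

$$E:=\int|\bar\partial V|^2\big(|\nabla u|^2+|\nabla p|^2+u\big)\le C+\frac C{T^2}\int_{T-1}^{2T}m(e^{-t})^2dt.$$

Add the second variations for $V$ and $iV$. The terms containing $\Phi\,\partial V\bar\partial V$ cancel, by (10). Further, $\ddot g-\ddot fp=S\ddot j+O(u|z|^{-3})$, and the error is integrable by (27). So the first integrals in (9) contribute at most

$$-c\int u|\partial V|^2+C(1+E).$$

For the other two integrals, put $\lambda=q_0/f(0)>0$. Then $\dot g_u=-\lambda\dot f+O(1/|z|)$. By (7), with $\psi=\dot u$, the second integral is at most

$$-\lambda\|\nabla\dot u\|_2^2+C(1+E^{1/2})\|\nabla\dot u\|_2.$$

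Next use (7) with the solution of $-\Delta\psi=\operatorname{sign}\dot u$, which satisfies $|\psi|\le Cu$. It gives $\|\dot u\|_1\le C(1+E^{1/2})$. By Nash's inequality $\|\dot u\|_2^2\le C\|\dot u\|_1\|\nabla\dot u\|_2$, the third integral is at most $C(1+E^{1/2})\|\nabla\dot u\|_2$. Since $\delta^{(2)}J\ge0$, we obtain

$$\int_{e^{-T}<|z|<\rho_1}\frac u{|z|^4}\le C(1+E).$$

Put $\sigma(T)=\int_{t_1}^Tm(e^{-t})\,dt$, with $t_1$ large. Theorem 2.1(c), (27) and the last inequality give

$$\sigma(T)\le C+CT^{-1}\sigma(2T)+Cm(e^{-T}).$$

Averaging over $[T,2T]$, we get $\sigma(T)\le C+CT^{-1}\sigma(4T)$. By (27), $\sigma\le CT^2$. Hence $\sigma\le CT$, and then $\sigma\le C$. This is impossible, because $m\ge1$.

*The case $a_1\neq0$.* Proposition 3.1 shows that, in a small punctured disc, $K$ is a locally finite union of disjoint smooth curves without endpoints. By (16) and (25), in the multivalued coordinate $Z=(-a_1)^{1/2}z^{3/2}$ their slope is $O(|Z|^{1/3})$.

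So $\operatorname{Re}Z$ is strictly monotone along each curve, and no curve is closed. Each end of a curve either tends to $0$ or leaves the disc, and both ends cannot tend to $0$. By local finiteness on a fixed circle, only finitely many curves enter a smaller disc. Near $0$ there remain only those which tend to $0$. There is at least one, as $0$ is not isolated in $K$.

On these curves $\operatorname{Im}Z=O(|Z|^{4/3})$. Thus they are $C^1$ up to $0$, and the sectors between them have openings which are multiples of $120^\circ$. Opening zero is excluded by Lemma 5.1. An opening of $240^\circ$ or more would give $M(r)\ge cr$ by Hopf's lemma, contrary to $M\le Cr^{3/2}$. ■

PROPOSITION 5.2 *If $0\in\partial D$, then near $0$ the set $K$ consists of $\partial D$ and one $C^1$ arc which meets $\partial D$ at $0$ orthogonally.*

PROOF. We use the flattening and reflection of Section 2. Multiplying $u$ and $J$ by constants, we may assume that $f(0)=q_0=1$. By (16), $\Phi\le0$ on the real axis. Hence $a_1=0$, and (26) and (27) apply. By symmetry, $a(r)$ is real.

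*Step 1: $p/u\to1$.* In $\Omega$ we have $|\Delta(p-u)|\le C|z|$. Put $\theta(r)=\sup_{\Omega\cap B_r}|p-u|/u$, and

$$\theta'=(1-c/m(r))\,\theta(r)+Cr.$$

For $x_1\in B_{r/2}$, consider the functions $\theta'u\pm(p-u)+\theta'|x-x_1|^2/8$. If $c$ is small and $C$ large, they are superharmonic in $\Omega\cap B_r$ and nonnegative on its boundary. Hence $\theta(r/2)\le\theta'$. By (27), $\theta(r)\to0$. If $m$ is bounded, then $\theta(r)\le Cr^\epsilon$ for some $\epsilon>0$.

*Step 2: $a(r)$ is unbounded.* Otherwise $m$ is bounded, by (27). Put

$$\mathcal W(r)=\frac1{r^4}\int_{B_r}(\nabla u\cdot\nabla p-u-p)-\frac2{r^5}\int_{\partial B_r}up.$$

This function is bounded. From (8), with $V$ approximating $z1_{B_r}$, and from (6), we get for a.e. $r$

$$r\int_{\partial B_r}(\nabla u\cdot\nabla p-u-p)=2r\int_{\partial B_r}u_rp_r-2\int_{B_r}(u+p)+O(r^5),$$

$$\int_{\partial B_r}(up)_r=\int_{B_r}(2\nabla u\cdot\nabla p-u-p)+O(r^5).$$

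Therefore

$$\mathcal W'(r)=\frac2{r^4}\int_{\partial B_r}\Big(u_r-\frac{2u}r\Big)\Big(p_r-\frac{2p}r\Big)+O(1).$$

The integrand is the difference of the corresponding squares for $(u+p)/2$ and $(p-u)/2$. By Step 1 and (4), the second square makes an integrable contribution to $\mathcal W'$. Hence so does the first.

It follows that $u(rz)/r^2$ and $p(rz)/r^2$ converge, along a subsequence, to the same homogeneous function $u_*=|z|^2y(\phi)$, where $\phi=\arg z$. It is not zero, by Theorem 2.1(c). Where $y>0$, we have $y''+4y=-1$.

So each component of $\{u_*>0\}$ is a sector of some opening $\vartheta<\pi/2$, and on it

$$y'^2+4y^2+2y=\tfrac14\tan^2\vartheta.$$

The left side extends continuously to all $\phi$, since by (11) the rescalings of $\Phi$ converge locally uniformly to $4(\partial u_*)^2$. It vanishes a.e. where $y=0$. Hence every sector is adjacent to others of the same opening, and $\vartheta=\pi/k$ with $k\ge3$.

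Give $u_*$ alternating signs on the sectors of the upper half-plane. The resulting function $\tilde u$ is locally $C^{1,1}$ and solves $-\Delta\tilde u=\operatorname{sign}\tilde u$. Let $\Gamma$ be the union of the $k-1$ interior rays. On $\Gamma$, $|\nabla\tilde u|=\frac12|z|\tan\vartheta$.

Let $V$ and $\psi$ be smooth and compactly supported in the open half-plane, with $\psi$ supported off $\Gamma$. Apply (9) to $rV(z/r)$ and divide by $r^4$. The last integral tends to zero, by the first assertion of Lemma 2.2. By Step 1 and (7), the second integral equals $-\|\nabla\dot u\|_2^2+o(r^4)$. After rescaling, we estimate it by means of

$$\|\nabla\dot u\|_2^2\ge2\int\nabla\dot u\cdot\nabla\psi-\|\nabla\psi\|_2^2$$

and (7). In the limit,

$$0\le\int\Big(\tfrac12\ddot A\nabla u_*\cdot\nabla u_*-\ddot j\,u_*+2\dot A\nabla u_*\cdot\nabla\psi-2\dot j\,\psi+|\nabla\psi|^2\Big).$$

The right side is the second derivative of the localized energy $\int(\frac12|\nabla v|^2-|v|)$ along $v=(\tilde u+\epsilon\tilde\psi)\circ T_\epsilon^{-1}$. Here $\tilde\psi=\psi\operatorname{sign}\tilde u$.

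Since $-\Delta\tilde u=\operatorname{sign}\tilde u$, the increment of this energy is $\frac12\int|\nabla(v-\tilde u)|^2$ minus the integral of $2|v|$ over the set where $v\tilde u<0$. With $\chi=\tilde\psi-V\cdot\nabla\tilde u$, we obtain

$$0\le\int|\nabla\chi|^2-2\int_\Gamma\frac{\chi^2}{|\nabla\tilde u|}.$$

Every test function in the half-plane is an $H^1$ limit of such functions $\chi$. Indeed, choose $V$ to match it on $\Gamma$, and approximate the remainder by $\tilde\psi$. For $\chi=\eta(\log|z|)\sin\phi$, the inequality reads

$$2k\cot\frac\pi k\int\eta^2\le\frac\pi2\int(\eta^2+\eta'^2).$$

This is false for $k\ge3$ and slowly varying $\eta$.

*Step 3: conclusion.* Take any radii $r\to0$ with $|a(r)|\to\infty$. Divide $u(rz)$ and $p(rz)$ by $r^2|a(r)|^{1/2}$. By (26), (27) and Step 1, both converge locally, along a subsequence, to a function $u_*\ge0$ with $4(\partial u_*)^2=-z^2$. The sign is fixed by $\Phi\le0$ on the axis, and $a(r)>0$.

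The limit is harmonic where it is positive, and its zero set is a null set. On each component of $\{u_*>0\}$ it equals $\pm x_1x_2$ plus a constant. As $u_*$ vanishes on the real axis, the constant is nonpositive. As the components fill the plane up to a null set, it is zero. Hence $u_*=|x_1x_2|$.

Integrate (11) against $z^{-3}$ over $r/2<|z|<r$. The rescaled $S$ tends to $-2|x_1x_2|$, and by homogeneity the boundary terms containing $S$ cancel in the limit. We find

$$\frac{a(r/2)-a(r)}{a(r)^{1/2}}\to-\frac6\pi\int_{1/2<|z|<1}\frac{|x_1x_2|\cos4\phi}{|z|^4}\,dA>0.$$

So, once $a(r)$ is large, it increases when $r$ is halved. By Step 2 and (26), $a(r)\to\infty$ as $r\to0$. The description above therefore applies to all small radii.

Consequently $\Phi=-a(|z|)z^2(1+o(1))$, and $\arg z$ approaches $\{0,\pi/2,\pi\}$ on $K$. By Proposition 3.1, $K$ consists, in a punctured half-disc, of disjoint smooth curves whose tangents are asymptotically radial. Each runs from a fixed semicircle to $0$, so there are finitely many, and each is $C^1$ up to $0$.

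By Lemma 5.1, none of them is tangent to $\partial D$, apart from $\partial D$ itself, and at most one is vertical. There is a vertical one, since otherwise $M(r)\ge cr$. ■

## 6. The structure theorem

We can now prove the main result of this paper.

THEOREM 6.1 *Let $D\subset\mathbf R^2$ be bounded and simply connected, with $C^\infty$ boundary. Let $f$ and $g$ be smooth and satisfy (3). Let $\Omega$ attain a local minimum of $J$ in $\mathcal O_N$, and let the isolated points of its complement be filled in. Then $\overline D\setminus\Omega$ is the union of $\partial D$ and a finite, possibly empty, family of arcs with the following properties.*

(i) *Each arc is $C^\infty$ in its interior and $C^1$ up to its endpoints. In particular, $\partial\Omega$ has finite length. The arcs meet each other and $\partial D$ only at endpoints.*

(ii) *Each endpoint is one of the following: a free tip in $D$; a point of $D$ where exactly three arcs meet at $120^\circ$; a point of $\partial D$ where exactly one arc arrives, orthogonally.*

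(iii) *The only closed curve in $\overline D\setminus\Omega$ is $\partial D$. Thus $\Omega$ is connected and dense in $D$.*

(iv) *On the two sides of each arc,*

$$\frac{\partial u}{\partial n_+}\frac{\partial p}{\partial n_+}=\frac{\partial u}{\partial n_-}\frac{\partial p}{\partial n_-}>0.\tag{28}$$

*The common value has a positive limit at the tips, and tends to zero at the other endpoints.*

PROOF. Propositions 3.1, 5.1 and 5.2 describe $K$ near each of its points. Since $K$ is compact, it is a finite graph whose edges and vertices are as in (i) and (ii). Assertion (iv) follows from the same propositions and (16).

Suppose that an edge contained in $D$ lies on a closed curve of $K$. Remove from it a short open subarc $\ell$. The number of components of $K$ does not change, so $\Omega'=\Omega\cup\ell\in\mathcal O_N$. The function $e=u'-u$ is nonnegative, harmonic in $\Omega$, and not zero. By (4), it tends to zero uniformly as $\ell$ shrinks.

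Put $\mu=\Delta u+f$. Since $p\ge cu$ near $\ell$, we have $\nu\ge c\mu$ on $\ell$. Green's formula gives

$$\int qe=\int_\ell u'\,d\nu\ge c\int_\ell u'\,d\mu=c\int fe.$$

Hence $J(\Omega')-J(\Omega)\le-c\int fe+C\int e^2<0$ for short $\ell$. This is a contradiction. Thus $\partial D$ is the only closed curve in $K$, and $\Omega$ is connected by Euler's formula. The proof is complete. ■

We give two examples.

EXAMPLE 6.1 *Let $f=1$. We seek a temperature as close as possible to a constant $b>0$, that is, we minimize $\int_D(u-b)^2dx$ over $\mathcal O_N$. Here $g=u^2-2bu$, and (3) holds. For small $b$ this is the standard example with no solution among all open sets; see Bucur, Buttazzo (2005). In $\mathcal O_N$ a solution exists, and Theorem 6.1 describes it.*

*Let $b$ be less than the mean value over $D$ of the solution of (1) with $\Omega=D$. Theorem 2.1(b), with $\varphi=1$, shows that $D$ does not attain a local minimum. So every optimal domain has at least one arc and, by (iii), at least one tip. No optimal domain has a smooth boundary, and (28) takes the place of the first-order condition of Fujii (1994) inside $D$.*

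EXAMPLE 6.2 *The strict inequality $g_u(x,0)<0$ cannot be replaced by $g_u(x,0)\le0$. Let $\Omega_0$ be any Jordan domain with closure in $D$, and let $u_0$ be its solution for $f=1$. Take $0\le\chi\in C_c^\infty(\Omega_0)$ and $g=\chi(x)(u^2-2u_0(x)u)$. This integrand is smooth, $g(x,0)=0$, and $g_u(x,0)\le0$. Since*

$$J(\Omega)=\int_D\chi(u-u_0)^2dx-\int_D\chi u_0^2\,dx,$$

*the domain $\Omega_0$ is optimal in $\mathcal O_1$. Its boundary may be nowhere differentiable, or have positive area.*

## 5′. Scope of the result

The theorem concerns problem (1)–(3) exactly as stated. Compared with the formulation of Fujii (1994), we have taken the zeroth-order coefficient of the equation and the boundary value to be zero, and we have imposed no integral constraint on the domain.

## 7. Concluding remarks

For smooth data satisfying (3), in a smooth simply connected container, we have shown that the optimal domains of Šverák's theorem are bounded by finite networks of smooth arcs. The search for a global minimum can therefore be confined to the networks described in Theorem 6.1. This gives the optimality conditions, and numerical methods which move arcs and tips, a class of domains that is known to contain the solution.

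Some questions remain open. Our proof gives no bound on the number of arcs in terms of the data. We have not treated a source or a target which changes sign. Finally, it would be useful to have sufficient conditions of second order for these networks, in which tips and junctions move together with the arcs.
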